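\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\LL}{\bm{L}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Solvability of Tropical Optimization Problems\\ in Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A general class of box-constrained optimization problems is considered, in which the objective and constraints are composed of vectors and matrices by tropical addition, multiplication, transposition and conjugate transposition. Some of these problems have direct solutions in terms of spectral radii and Kleene stars, whereas for others only algorithms are known. We prove that the difference is inherent, and give a necessary and sufficient condition for a problem with independent coefficients to be solvable by a bounded tower of tropical polynomials, radicals and comparisons of polynomial size. The condition is that a small graph, read off the statement of the problem, has no nonlinear cycle. For one unknown vector, it singles out $\x^{-}\A\x\oplus\x^{-}\p\oplus\q^{-}\x\oplus c$ as the only admissible form that couples $\x$ with $\x^{-}$. We also determine when the closed form of such a problem can be evaluated efficiently, and obtain an exponential lower bound for two-sided constraints. An application to project scheduling and a numerical example are given.
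\end{abstract}

\section{Introduction}

Optimization problems have been part of tropical (idempotent) mathematics from its beginning. In 1962, Cuninghame-Green \cite{CG} showed that the minimum of $\x^{-}\A\x$ is the tropical spectral radius $\lambda$ of the matrix $\A$. Krivulin \cite{K} developed this extremal property into a method of direct solution. In particular, he proved that the problem
\begin{equation}
\text{minimize}\quad\x^{-}\A\x\oplus\x^{-}\p\oplus\q^{-}\x\oplus c
\label{P-basic}
\end{equation}
has the minimum and the solutions
\begin{equation}
\begin{gathered}
\mu=\lambda\oplus\bigoplus_{m=1}^{n}(\q^{-}\A^{m-1}\p)^{1/(m+1)}\oplus c,
\\
\x=(\mu^{-1}\A)^{\ast}\uu,
\qquad
\mu^{-1}\p\leq\uu\leq\mu(\q^{-}(\mu^{-1}\A)^{\ast})^{-}.
\end{gathered}
\label{E-basic}
\end{equation}

Many other problems have been solved in this way, one at a time. They include problems with linear and box constraints \cite{Kconstr}, with two criteria \cite{Kbi}, and with the objectives $\q^{-}\x(\A\x)^{-}\p$ and $(\A\x)^{-}\x$ \cite{Ksparse,Kcomplete}. By contrast, problems with the two-sided constraint $\A\x\leq\B\x$ have been solved only by iterative algorithms \cite{BA,GKS,PSW}. The division into direct and algorithmic solutions runs through the literature of the subject (see the survey \cite{Ksurvey}). As far as we know, it has so far been a record of which formulas were found, with no criterion for a formula to exist.

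To obtain a criterion, one has to say what a direct solution is. The classical lower bounds for tropical circuits \cite{Jukna} do not allow division, which \eqref{E-basic} uses. With division and unlimited nesting, on the other hand, short formulas can simulate wide classes of polynomial-time algorithms \cite{KKT}. What distinguishes \eqref{E-basic} from an algorithm is that its nesting does not grow with $n$. We therefore call a solution a closed form if it has a bounded number of levels, and involves polynomially many quantities of polynomial degree. Each quantity is a comparison or an arbitrary tropical polynomial, with rational exponents, in the quantities of lower levels.

In this paper, we decide which box-constrained problems with independent coefficients have a closed form. Every problem defines a graph whose vertices are the unknown vectors and their conjugates, and whose arcs are linear or nonlinear. We prove in Theorem~\ref{T-main} that a closed form exists if and only if no cycle contains a nonlinear arc. If there is no such cycle, five levels suffice. If there is one, the minimum has $n^{\Omega(\log n)}$ breakpoints when the data move along a suitable line with speeds $0$ and $\pm1$, and no closed form can reproduce this. The second statement is a counterpart of the Abel--Ruffini theorem for tropical optimization.

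The boundary passes very close to problem \eqref{P-basic}. With one unknown vector and no transposition, the objective of \eqref{P-basic} is the only admissible form that couples $\x$ with $\x^{-}$. For instance, the minimum of $(\x^{-}\oplus\q^{-})\A\x$ over a box has a closed form, while the minima of $(\x\oplus\q)^{-}\A\x$ and of $(\A\x)^{-}\x$ do not.

The proof of sufficiency extends the parameter method of \cite{K,Kbi} and the sparsification of \cite{Ksparse}, and uses the doubling of variables known from \cite{HMNT}. The idea of bounding depth by counting breakpoints is due to Mulmuley \cite{Mulmuley}. Our recursion for the breakpoints resembles that of Carstensen \cite{Carstensen} for parametric shortest paths. Her function is concave, and so needs superpolynomially many slopes; ours has to oscillate with the data moving at unit speed.

Section~\ref{S-prelim} defines the problems and closed forms. Problems without and with nonlinear cycles are examined in Sections~\ref{S-pos} and~\ref{S-neg}. Section~\ref{S-crit} presents the criterion, its refinements for one unknown vector and for two-sided constraints, and an application.

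\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Idempotent semifield and matrix algebra}

We follow the notation of \cite{K} and work in the semifield $\mathbb{R}_{\max,+}$, where $\oplus=\max$, $\otimes=+$, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. Other semifields are covered by the remark at the end of this section. Expressions with vectors, matrices or the sign $\oplus$ are tropical. Scalar calculations with $+$, $-$, $\max$ and $\min$, and all estimates of size, are in ordinary arithmetic.

A vector is regular if it has no entries equal to $\mathbb{0}$. The conjugate transpose of a regular column $\vv$ is the row $\vv^{-}$ with entries $-v_{i}$, and we write $\bar{\vv}=(\vv^{-})^{T}$. The operations $\vv\oplus\w$ and $\A\vv$ are called \emph{linear}. Conjugation turns them into the \emph{dual} operations
$$
(\vv\wedge\w)_{i}=\min(v_{i},w_{i}),
\qquad
(\A\circ\vv)_{i}=\min_{j}(a_{ij}+v_{j}).
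$$
Indeed, $\overline{\vv\oplus\w}=\bar{\vv}\wedge\bar{\w}$ and $\overline{\A\vv}=\bar{\A}\circ\bar{\vv}$, where $\bar{\A}=(-a_{ij})$.

The Kleene star of a matrix of order $n$ is $\A^{\ast}=\bm{I}\oplus\A\oplus\cdots\oplus\A^{n-1}$. The next fact is contained in \cite[Theorem~3]{K}.

\begin{lemma}\label{L-star}
Let $\g$ be a regular vector. If the inequality $\A\x\oplus\g\leq\x$ has a solution, then $\A^{\ast}\g$ is its least solution.
\end{lemma}

\subsection{Optimization problems}

Let $\x_{1},\ldots,\x_{r}$ be unknown vectors of order $n$. The vectors $\x_{k}$ and $\bar{\x}_{k}$ are called \emph{literals}. The \emph{data} are given scalars, vectors and square matrices with real entries.

A \emph{term} is a vector expression built from literals and given vectors by linear and dual operations with given matrices. A \emph{form} is a product $\vv^{T}\w$ of two terms. Conjugation can always be moved down to the leaves of an expression, so that $\x^{-}\A\x$, $(\A\x)^{-}\p$ and $(\x\oplus\q)^{-}\A\y$ are all forms. A \emph{factor} is a form, the inverse of a form, or a given scalar. Factors of the first kind are called \emph{direct forms}.

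We consider the problems
\begin{equation}
\begin{aligned}
&\text{minimize}&&F_{0},
\\
&\text{subject to}&&F_{1}\leq\mathbb{1},
\qquad
\g_{k}\leq\x_{k}\leq\h_{k},\quad k=1,\ldots,r,
\end{aligned}
\label{P}
\end{equation}
where $F_{0}$ and $F_{1}$ are composed of factors by $\oplus$, $\otimes$ and positive rational powers, and $F_{1}$ may be absent. In ordinary arithmetic, both are maxima of linear combinations of the factors with positive rational coefficients. Since $\vv\leq\w$ means $\w^{-}\vv\leq\mathbb{1}$, any finite system of inequalities between terms can be written as $F_{1}\leq\mathbb{1}$. Inverse factors allow for maximization.

The expressions $F_{0}$ and $F_{1}$ are fixed, while $n$ and the data vary. All constants in our estimates depend only on these expressions. We denote the minimum by $\mu$, and put $\mu=\mathbb{0}$ if the constraints are inconsistent.

Every form is represented by a tree, with the product $\vv^{T}\w$ at the root and with literals and given vectors at the leaves. A problem is \emph{generic} if it satisfies two conditions:
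\begin{enumerate}[(G1)]
\item every given matrix, vector and scalar occurs in it only once;
\item the path between any two literal leaves of a form passes through a product, linear or dual, by a matrix.
\end{enumerate}
The first condition says that the coefficients are independent. The second excludes cancellations such as $\x^{-}\x=\mathbb{1}$.

A \emph{link} of a direct form $\vv^{T}\w$ is the path from a literal leaf $\ell$ of $\vv$ to a literal leaf $\ell'$ of $\w$. It is \emph{nonlinear} if it passes through a dual operation, and \emph{linear} otherwise. The \emph{graph} of the problem has the $2r$ literals as vertices. Every link contributes the two arcs
$$
\ell\to\bar{\ell}',
\qquad
\ell'\to\bar{\ell},
$$
which are called mirror images of each other and inherit the type of the link. A \emph{nonlinear cycle} is a directed cycle, possibly a loop, with at least one nonlinear arc.

For example, $\x^{-}\A\x$ gives linear loops, $(\A\x)^{-}\x$ gives nonlinear loops, and $(\A\x)^{-}\p$ gives no arcs. The constraint $\A\x\leq\B\y$ gives the nonlinear arcs $\x\to\y$ and $\bar{\y}\to\bar{\x}$.

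\subsection{Closed forms}

A \emph{formula} is a finite list of quantities arranged in levels. Level zero consists of $\mathbb{0}$, $\mathbb{1}$ and the data entries. Every other quantity is obtained from those of lower levels in one of two ways:
\begin{enumerate}
\item as a tropical \emph{polynomial}, that is, the sum $\oplus$ of any finite number of monomials $y_{1}^{e_{1}}\otimes\cdots\otimes y_{m}^{e_{m}}$ with nonzero rational exponents, where $\mathbb{0}^{e}=\mathbb{0}$;
\item as a \emph{comparison} $[y\leq y']$, which is $\mathbb{1}$ if true and $\mathbb{0}$ if false.
\end{enumerate}

The \emph{depth} of the formula is the number of levels above zero. Its \emph{size} is at most $s$ if there are at most $s$ quantities and, for all data, each quantity equals either $\mathbb{0}$ or a root of order at most $s$ of a product of at most $s$ data entries and their inverses.

A problem is \emph{solvable in closed form} if, for every $n$, there is a formula of depth $O(1)$ and size $n^{O(1)}$ whose quantities include $\mu$ and, when $\mu\ne\mathbb{0}$, the coordinates of an optimal point.

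Note that the number of monomials is not restricted. Thus, a spectral radius, an entry of a Kleene star, or one of the exponentially long sums of traces in \cite{K} takes a single level. The formulas in \eqref{E-basic} have bounded depth and polynomial size.

A \emph{unit line} is a family of data in which every entry has the form $c+\varepsilon t$, where $c$ is a constant, $\varepsilon\in\{0,1,-1\}$ and $t\in\mathbb{R}$. A function of $t$ has at most $N$ \emph{breakpoints} if, after $N$ points are deleted, it is affine or identically $-\infty$ on each remaining interval.

\begin{lemma}\label{L-break}
On a unit line, every quantity of a formula of depth $d$ and size $s$ has fewer than $(3s^{3})^{d}$ breakpoints.
\end{lemma}
\begin{proof}
Take an open interval on which all quantities below some level are affine or identically $-\infty$. A comparison of this level has at most one breakpoint there. A polynomial is either identically $-\infty$ or a convex piecewise affine function. At every point, it agrees with one of finitely many affine functions with slopes $j/k$, where $|j|\leq s$ and $1\leq k\leq s$. Hence it has at most $3s^{2}$ different slopes and, by convexity, fewer than $3s^{2}$ breakpoints.

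The whole level therefore cuts the interval into at most $3s^{3}$ open intervals. The statement follows by induction on the level.
\end{proof}

Finally, let $\mathbb{X}$ be any linearly ordered radicable idempotent semifield with more than two elements. Its nonzero elements form a nontrivial divisible ordered abelian group, and the first-order theory of such groups is complete \cite[Section~3.1]{Marker}. For fixed $n$ and $s$, the assertion that a given formula has size at most $s$ and solves \eqref{P} is a first-order sentence. Consequently, all results below on the existence of formulas hold over $\mathbb{X}$ as well.

\section{Problems without nonlinear cycles}
\label{S-pos}

This section constructs the closed form. Genericity is not required here.

We stack all literals into one vector $\z$ of order $N=2rn$, and denote by $i\mapsto\bar{\imath}$ the involution for which $z_{\bar{\imath}}=-z_{i}$. Let $f$ be a direct form. A linear link with ends $\ell$ and $\ell'$ gives $f\geq\ell^{T}\bm{P}\ell'$, where $\bm{P}$ is the product of the matrices along the link, transposed on the side of $\ell$. Hence the inequality $f\leq\theta_{f}$ implies
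$$
\bm{P}\ell'\leq\theta_{f}\bar{\ell},
\qquad
\bm{P}^{T}\ell\leq\theta_{f}\bar{\ell}'.
$$
We collect these inequalities for all linear links of $f$ into one, $\LL_{f}\z\leq\theta_{f}\z$.

Let $\alpha=(\alpha_{f})$ be a tuple of nonnegative integers with sum at most $N$. Denote by $\W_{\alpha}$ the tropical sum of all matrix products in which each $\LL_{f}$ occurs $\alpha_{f}$ times, with $\W_{0}=\bm{I}$. For a constant $C$, a \emph{$C$-candidate} is an expression
$$
(k_{1}y_{1}+\cdots+k_{m}y_{m})/k_{0},
\qquad
m\leq C,
$$
where the $y_{i}$ are data entries or entries of the matrices $\W_{\alpha}$, and the $k_{i}$ are nonzero integers with $|k_{i}|\leq(2n)^{C}$. There are $n^{O(1)}$ candidates, and each is a tropical monomial in the $y_{i}$.

\begin{lemma}\label{L-cand}
Let problem \eqref{P} have no nonlinear cycle. Then there is a constant $C$ such that, whenever the constraints are consistent, the following statements hold:
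\begin{enumerate}
\item Some optimal point has all its coordinates among the $C$-candidates.
\item There are $C$-candidates $\theta_{f}$, one for each factor $f$, such that the system $f\leq\theta_{f}$ has solutions in the box, and all of them are optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an optimal point $\z^{\circ}$. For every factor $f$, introduce a parameter $\theta_{f}$, whose initial value is the value of $f$ at $\z^{\circ}$. Add an index $0=\bar{0}$ with $z_{0}=0$. Below, $c$ stands for a sum of boundedly many data entries taken with signs.

First, we replace each inequality $f\leq\theta_{f}$ by linear inequalities that imply it, and that hold at $\z^{\circ}$ for the initial values of the parameters.

If $f$ is a direct form, we keep in every entry of every dual operation only one argument, which attains the minimum at $\z^{\circ}$. This can only increase $f$, and does not change it at $\z^{\circ}$. The form becomes a maximum of expressions $z_{j}-z_{i}+c$ with $0\leq i,j\leq N$. Those with $i,j\ne0$ come from links. The linear links are not affected, and their inequalities amount to $\LL_{f}\z\leq\theta_{f}\z$.

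If $f$ is the inverse of $\vv^{T}\w$, we take an index $k$ that maximizes $v_{k}+w_{k}$ at $\z^{\circ}$. We introduce one more parameter $\tau_{f}$, with initial value $v_{k}(\z^{\circ})$, and require
$$
v_{k}\geq\tau_{f},
\qquad
w_{k}\geq-\theta_{f}-\tau_{f}.
$$
Now we keep in every entry of every linear operation only one argument, which attains the maximum at $\z^{\circ}$. This can only decrease $v_{k}$ and $w_{k}$, and turns them into minima of expressions $z_{i}+c$. Each resulting inequality involves at most one coordinate of $\z$. The same is true of the box constraints and of the inequalities for given scalars.

Let $\theta$ be the vector of all parameters, including the $\tau_{f}$. We have obtained a system of inequalities
\begin{equation}
z_{j}+c+\kappa\cdot\theta\leq z_{i},
\label{I-arc}
\end{equation}
where $\kappa$ has entries $0$ and $\pm1$. With each inequality, we include its mirror image $z_{\bar{\imath}}+c+\kappa\cdot\theta\leq z_{\bar{\jmath}}$. We regard \eqref{I-arc} as an arc $j\to i$ of weight $c+\kappa\cdot\theta$ in a digraph $\Gamma$ on $\{0,\ldots,N\}$.

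If the system has a solution for a given $\theta$, then no cycle of $\Gamma$ has positive weight. Conversely, suppose there is no such cycle. The box constraints provide arcs from $0$ to all other nodes, so the largest weight $\pi_{i}$ of a path from $0$ to $i$ is finite. The numbers $\pi_{i}$ satisfy \eqref{I-arc}. By mirror symmetry, so do the numbers $-\pi_{\bar{\imath}}$. Therefore,
\begin{equation}
z_{i}=(\pi_{i}-\pi_{\bar{\imath}})/2
\label{E-z}
\end{equation}
is a solution with $z_{\bar{\imath}}=-z_{i}$.

We now use the hypothesis. A simple path or simple cycle of $\Gamma$ has at most two arcs incident with $0$. Its other arcs project to a walk in the graph of the problem. A nonlinear arc of that graph joins different strong components, so the walk has fewer than $2r$ nonlinear arcs. Thus, apart from at most $2r+1$ arcs, the path or cycle consists of at most $2r+2$ segments that come from linear links.

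A segment from $j$ to $i$ with $\alpha_{f}$ arcs from each form $f$ has weight at most
$$
(\W_{\alpha})_{ij}-\sum_{f}\alpha_{f}\theta_{f}.
$$
Moreover, some walk from $j$ to $i$ in $\Gamma$ has exactly this weight for all $\theta$.

Call an affine function of $\theta$ \emph{short} if its coefficients are integers of order $O(n)$, and its constant term is a signed sum of boundedly many data entries and entries of the $\W_{\alpha}$. We have shown that the weight of every simple path or cycle is bounded, for all $\theta$, by a short function that is itself the weight of a walk with the same ends. It follows that the absence of positive cycles is equivalent to a finite system of inequalities $e(\theta)\leq0$ with short functions $e$. When this system holds, every $\pi_{i}$ is the value of a short function.

Add to the system the linear inequalities that express $F_{0}(\theta)\leq\eta$ and $F_{1}(\theta)\leq0$, where each factor is replaced by its parameter. We obtain a polyhedron $Q$ of bounded dimension in the variables $(\theta,\eta)$. It contains the initial parameters with $\eta=\mu$. Since $F_{0}$ and $F_{1}$ are monotone in the factors, every point of $Q$ gives by \eqref{E-z} a feasible point with $F_{0}\leq\eta$. Hence the minimum of $\eta$ on $Q$ is $\mu$.

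All terms are bounded on the box. Therefore, $\eta$ and the $\theta_{f}$ are bounded below on $Q$, and the $\tau_{f}$ are bounded above. Thus $Q$ contains no line, and the minimum is attained at a vertex. By Cramer's rule, the coordinates of this vertex are $C$-candidates for a suitable constant $C$. After $C$ is increased, the same holds for the corresponding numbers \eqref{E-z}. This proves both statements.
\end{proof}

\begin{theorem}\label{T-pos}
Let problem \eqref{P} have no nonlinear cycle. Then it is solvable in closed form with depth five.
\end{theorem}
\begin{proof}
Take $C$ from Lemma~\ref{L-cand}, and consider all assignments of $C$-candidates to the coordinates of the unknowns, in a fixed order. Under an assignment of finite values, each entry of a term equals a bounded signed sum of data entries and at most one candidate. Hence all numbers that arise in evaluating $F_{0}$ and $F_{1}$ are $C'$-candidates for a constant $C'\geq C$.

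We put the entries of the $\W_{\alpha}$ on the first level, and all $C'$-candidates on the second. The third level holds all comparisons $\beta$ between these candidates, and the fourth holds their negations $[\beta\leq\mathbb{0}]$.

The outcomes of the comparisons determine which argument attains each maximum and minimum under any assignment. They therefore determine which assignments are feasible, which is the first of the best feasible ones, and which candidate gives its objective value. By Lemma~\ref{L-cand}, this assignment is optimal.

For each pattern $\rho$ of outcomes that occurs with consistent constraints, let $c_{\rho}$ be the candidate that gives the minimum. Let $\beta_{\rho}$ be the product of the comparisons and negations that are true in $\rho$. Then
$$
\mu=\bigoplus_{\rho}\beta_{\rho}\otimes c_{\rho}
$$
is a polynomial of the fifth level, which equals $\mathbb{0}$ for inconsistent constraints. The coordinates of the optimal point are written in the same way. There are $n^{O(1)}$ quantities. Each equals $\mathbb{0}$ or a candidate, and each finite entry of $\W_{\alpha}$ is a product of $O(n)$ data entries. Thus the size is polynomial.
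\end{proof}

\section{Problems with a nonlinear cycle}
\label{S-neg}

We first construct a small network whose output oscillates many times, and then show that any nonlinear cycle can simulate it.

\subsection{Oscillating networks}

A \emph{network} has nodes $0,\ldots,\nu$ and arcs $j\to i$ with $j<i$, such that every node except $0$ has an incoming arc. The arcs have weights $a_{ij}$ of the form $c+\varepsilon t$ with $\varepsilon\in\{0,1,-1\}$, and the nodes have constant \emph{caps} $b_{i}$. The values of the nodes are defined by $y_{0}=b_{0}=0$ and one of the rules
\begin{align}
y_{i}&=\min\Bigl(b_{i},\max_{j\to i}(a_{ij}+y_{j})\Bigr),
\label{E-max}
\\
y_{i}&=\max\Bigl(b_{i},\min_{j\to i}(a_{ij}+y_{j})\Bigr).
\label{E-min}
\end{align}
A cap is \emph{inactive} if it has no effect for $|t|\leq1$.

\begin{lemma}\label{L-net}
For every $m\geq1$ and each of the rules \eqref{E-max} and \eqref{E-min}, there is a network with at most $9^{m}$ nodes and an inactive cap $b_{\nu}$, whose output $y_{\nu}$ crosses zero with slope $\pm1$ at no fewer than $3^{m^{2}}$ points of the interval $(-1,1)$.
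\end{lemma}
\begin{proof}
Changing the signs of all weights and caps exchanges the two rules and changes the sign of the output. It is thus enough to consider \eqref{E-max}.

Put $B=(3^{m}-1)/2$ and $\delta_{l}=(6B+3)^{-l}$. For $l=1,\ldots,m$, define the staircase
$$
\sigma_{l}(u)=\max_{|k|\leq B}\min\bigl(u-k\delta_{l},\,(k+1/2)\delta_{l}\bigr),
$$
where $k$ is an integer. It has the property
\begin{equation}
\sigma_{l}(2k\delta_{l}+u)=k\delta_{l}+u,
\qquad
|k|\leq B,\quad|u|\leq\delta_{l}/2.
\label{E-sigma}
\end{equation}
Indeed, the minimum with index $k$ has this value. For smaller indices, the second argument does not exceed it, and for larger indices the first does not.

Starting with $R_{0}(t,u)=u+t$, we define
$$
R_{l}(t,u)=R_{l-1}\Bigl(-t,\ \sigma_{l}\bigl(R_{l-1}(t,R_{l-1}(t,u))\bigr)\Bigr).
$$
We claim that $R_{l}$ adds to $u$ what remains of $t$ after $l$ digits are removed. More precisely, let $t=k_{1}\delta_{1}+\cdots+k_{l}\delta_{l}+\rho$ with integers $|k_{i}|\leq B$. Then
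\begin{equation}
R_{l}(t,u)=u+\rho,
\qquad
|u|,|\rho|\leq\delta_{l}/6.
\label{E-R}
\end{equation}

This is obvious for $l=0$. For $l\geq1$, put $\rho'=k_{l}\delta_{l}+\rho$. The numbers $u$, $\rho'$, $u+\rho'$ and $k_{l}\delta_{l}+u+2\rho$ are bounded in modulus by $(B+1/2)\delta_{l}=\delta_{l-1}/6$. By induction, the first two applications of $R_{l-1}$ give
$$
u+2\rho'=2k_{l}\delta_{l}+(u+2\rho).
$$
By \eqref{E-sigma}, the staircase takes this to $k_{l}\delta_{l}+u+2\rho$. The last application of $R_{l-1}$, with $-t$ in place of $t$, subtracts $\rho'$ and leaves $u+\rho$. This proves \eqref{E-R}.

It follows that $R_{m}(t,0)$ crosses zero with slope one at every point $k_{1}\delta_{1}+\cdots+k_{m}\delta_{m}$. These $(2B+1)^{m}=3^{m^{2}}$ points are distinct and lie in $(-1,1)$.

As a function of $u$, the map $R_{m}$ is a composition of $3^{m}$ translations by $\pm t$ and $(3^{m}-1)/2$ staircases. A translation takes one node with an inactive cap. A staircase takes $3^{m}$ parallel nodes, followed by one node with an inactive cap. The last map is a translation, and the number of nodes is $1+3^{m}+(9^{m}-1)/2\leq9^{m}$.
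\end{proof}

\subsection{Choice of data}
\label{S-data}

Consider a generic problem. In the tree of each form, delete the edges that join a product $\A\uu$ or $\A\circ\uu$ to its argument $\uu$. We call the resulting components \emph{cells}. The terms in a cell are evaluated at a common index. They are obtained by $\oplus$ and $\wedge$ from the \emph{inputs} of the cell, which are given vectors, products and, by (G2), at most one literal.

In the constructions below, $|t|\leq1$ and some coordinates of the unknowns are free within fixed intervals. The others are pinned by equal lower and upper bounds. Some indices are \emph{used} in a cell to carry values along chosen paths of the tree. We choose the data by the following rules.

\begin{enumerate}[(R1)]
\item A row of a matrix can \emph{select} any nonempty set of columns with prescribed weights. Its other entries are constants so small, or so large in a dual product, that they never matter. All terms are bounded, so these entries can be chosen last, going from the leaves to the root.

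\item Index $1$ is reserved. All given vectors and unknowns are $0$ there, and every first row selects the first column with weight $0$. Thus every term is $0$ at index $1$. Any other entry of a product can then be made equal to any constant by selecting the first column.

\item Let $i$ be used in a cell. If the cell has a literal that does not end a chosen path, we shall ensure that $i$ is used nowhere else, so that this literal can be pinned at will. Then all inputs off the paths can be given arbitrary constant values at $i$. A side branch whose inputs all equal $b$ is itself equal to $b$. Hence an operation $\oplus$ or $\wedge$ that joins a side branch to a path can be made inactive. Alternatively, $\wedge$ can be made to impose any cap.

\item At an unused index $i\ne1$ of a cell, the inputs other than the literal are $0$, with one exception. In the root cell of $\vv^{T}\w$, one of the two sides has no literal, and its inputs are made so small that $v_{i}+w_{i}\leq0$. All given scalars and all unspecified coordinates are $0$.
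\end{enumerate}

Under these rules, every form is the maximum of $0$ and of the sums $v_{i}+w_{i}$ at the indices used in its root cell. We shall use indices only in direct forms, so all factors will be nonnegative on the box. Therefore,
\begin{equation}
\mu=0\quad\Longleftrightarrow\quad\text{all forms equal $0$ at some point of the box.}
\label{E-zero}
\end{equation}

\subsection{Lower bound}

\begin{theorem}\label{T-neg}
Let a generic problem \eqref{P} have a nonlinear cycle. Then there is a constant $C$ such that, for all $m\geq1$ and $n\geq C9^{m}$, the minimum $\mu$ has at least $3^{m^{2}}$ breakpoints on some unit line.
\end{theorem}
\begin{proof}
Take a simple cycle $\ell_{0}\to\ell_{1}\to\cdots\to\ell_{K}=\ell_{0}$ whose first arc is nonlinear. Its $k$th arc comes from a link with the ends $\ell_{k-1}$ and $\bar{\ell}_{k}$. Choose a dual operation on the first link, taking a dual product if there is one. By passing to the mirror cycle if necessary, we may assume that this operation lies between the root and the leaf $\ell_{0}$. Take the network of Lemma~\ref{L-net}, with rule \eqref{E-min} if the operation is a product, and with rule \eqref{E-max} otherwise.

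We allocate in $\{2,\ldots,n\}$ disjoint blocks of indices, each a copy of the node set of the network. There is one block $I_{k}$ for every vertex $\ell_{k}$ of the cycle, with $I_{K}=I_{0}$. By (G2), every link visits at least two cells. The $k$th link uses $I_{k-1}$ in its first cell, $I_{k}$ in its last cell, and a new block in each intermediate cell. The number of blocks is bounded by a constant.

No block is used twice in the same cell, even if several arcs come from one form. Indeed, the two cells that use $I_{k}$ contain the literals $\ell_{k}$ and $\bar{\ell}_{k}$, and so are different. The proviso in (R3) is satisfied as well.

The entries of $\ell_{k}$ on $I_{k}$ are free and form a vector $\z^{k}$, with $\z^{K}=\z^{0}$. All other coordinates are pinned. Every $\z^{k}$ is subject to the same bounds
\begin{equation}
|z_{i}|\leq H,
\qquad
z_{0}\geq0,
\qquad
z_{\nu}\leq0,
\label{I-box}
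\end{equation}
where $i$ runs over the nodes of the network and $H$ is a large number. Under rule \eqref{E-min}, we add the bounds $z_{i}\geq b_{i}$.

On the $k$th link with $k\geq2$, we make all operations $\oplus$ and $\wedge$ inactive, and let every row used by the link select the corresponding index of the block below with weight $0$. The link then contributes $\max_{i}(z_{i}^{k-1}-z_{i}^{k})$ to its form. All these contributions are nonpositive exactly when
\begin{equation}
\z^{1}\leq\z^{2}\leq\cdots\leq\z^{K}=\z^{0}.
\label{I-chain}
\end{equation}

The first link is treated in the same way, with the following changes. If the chosen operation is a dual product, its matrix carries the weights of the network, with a loop of weight $0$ added at node $0$. The contribution of the link is nonpositive exactly when, for all $i$,
\begin{equation}
\min_{j\to i}(a_{ij}+z_{j}^{0})\leq z_{i}^{1}.
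\label{I-A}
\end{equation}

If the chosen operation is $\wedge$, it imposes the caps of the network. In this case all products on the link are linear. One of them carries the weights, transposed if it lies on the side of $\bar{\ell}_{1}$. We add loops of weight $0$ at all nodes, so that every row has a column to select. According to whether or not this product lies between the leaf $\ell_{0}$ and the chosen operation, the condition becomes, respectively,
\begin{gather}
\min\Bigl(b_{i},\max_{j\to i}(a_{ij}+z_{j}^{0})\Bigr)\leq z_{i}^{1},
\label{I-B}
\\
\max_{j\to i}\bigl(a_{ij}+\min(b_{j},z_{j}^{0})\bigr)\leq z_{i}^{1}.
\label{I-C}
\end{gather}

The data so defined form a unit line. Let $|t|\leq1$, and suppose that $\mu=0$. By \eqref{E-zero} and \eqref{I-chain}, the relevant one of the systems \eqref{I-A}--\eqref{I-C} holds with $\z^{1}$ replaced by $\z^{0}$. Induction along the network gives $z_{i}^{0}\geq y_{i}$ for all $i$. Here we use the bounds $z_{i}\geq b_{i}$ for \eqref{I-A}, and the inequalities $y_{j}\leq b_{j}$ for \eqref{I-C}. In particular, $y_{\nu}\leq0$.

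Conversely, suppose that $y_{\nu}\leq0$. Then \eqref{I-A} and \eqref{I-B} are satisfied when all $\z^{k}$ equal the vector of node values. System \eqref{I-C} is satisfied when all $\z^{k}$ equal the vector of node values taken before the caps are applied, with $0$ at node $0$. The bounds hold in each case, because $H$ is large and the cap $b_{\nu}$ is inactive. Hence $\mu=0$.

We conclude that $\mu(t)=0$ if and only if $y_{\nu}(t)\leq0$. Near each crossing given by Lemma~\ref{L-net}, the function $\mu$ vanishes on one side and does not vanish on the other. Every crossing is therefore a breakpoint.
\end{proof}

\section{Criterion of solvability}
\label{S-crit}

The two preceding sections combine into the main result.

\begin{theorem}\label{T-main}
For a generic problem \eqref{P}, the following statements are equivalent:
\begin{enumerate}
\item The problem is solvable in closed form.
\item The number of breakpoints of $\mu$ on unit lines is bounded by a polynomial in $n$.
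\item The graph of the problem has no nonlinear cycle.
\end{enumerate}
If they hold, then depth five is sufficient. Otherwise, every formula for $\mu$ of depth $d$ and size $s$ satisfies $d\log s=\Omega(\log^{2}n)$.
\end{theorem}
\begin{proof}
The first statement implies the second by Lemma~\ref{L-break}, and the third implies the first by Theorem~\ref{T-pos}. If there is a nonlinear cycle, we apply Theorem~\ref{T-neg} with $m=\lfloor\log_{9}(n/C)\rfloor$. It gives $3^{m^{2}}=n^{\Omega(\log n)}$ breakpoints, so the second statement fails. Lemma~\ref{L-break} then yields $(3s^{3})^{d}>3^{m^{2}}$, which is the required bound.
\end{proof}

Note that the equivalence of the last two statements does not depend on how closed forms are defined.

\subsection{Problems with one unknown vector}

The problems in \cite{K} have one unknown vector and use only conjugate transposition. In this setting, one side of each form can contain only the literal $\x$, and the other only $\bar{\x}$. We call such problems \emph{conjugate}.

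\begin{corollary}\label{C-one}
A generic conjugate problem is solvable in closed form if and only if every direct form with literals on both sides has no dual operation above a literal. Each such form can then be multiplied out to
$$
\x^{-}\A\x\oplus\x^{-}\p\oplus\q^{-}\x\oplus c,
$$
where the coefficients depend only on the data and some summands may be absent.
\end{corollary}
\begin{proof}
All arcs of the graph are loops, and in a form with literals on both sides every literal ends a link. The first statement thus follows from Theorem~\ref{T-main}, and the second from distributivity.
\end{proof}

In particular, $(\A\x)^{-}\x$ cannot be minimized over a box in closed form, although its unconstrained minimum is simply $\lambda^{-1}$ \cite[Lemma~5]{Kcomplete}.

The last polynomial in the proof of Theorem~\ref{T-pos} can be exponentially long. We now determine when this can be avoided. A formula of size $s$ is \emph{compact} if each of its polynomials is of one of two kinds. Either it has at most $s$ monomials, with numerators and denominators of the exponents bounded by $s$, or it is an entry of a power $\bm{M}^{k}$, $k\leq s$, of a matrix of order at most $s$ formed from lower quantities. A compact closed form can be evaluated in polynomial time.

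We define the \emph{width} $\omega$ of a term to be $1$ for a literal and $0$ for a term without literals. For other terms, we put
\begin{align*}
\omega(\vv\oplus\w)&=\max(\omega(\vv),\omega(\w)),
&
\omega(\A\vv)&=\omega(\vv),
\\
\omega(\vv\wedge\w)&=\omega(\vv)+\omega(\w),
&
\omega(\A\circ\vv)&=\infty.
\end{align*}
Let $\omega_{+}$ and $\omega_{-}$ be the largest widths of the terms in $\x$ and in $\bar{\x}$ that occur in a conjugate problem. The next result follows the pattern of Schaefer's theorem \cite{Schaefer}.

\begin{theorem}\label{T-compact}
Let a generic conjugate problem without inverse factors be solvable in closed form. Then the following statements hold:
\begin{enumerate}
\item If $\min(\omega_{+},\omega_{-})\leq1$ or $\omega_{+}=\omega_{-}=2$, the problem has a compact closed form.
\item Otherwise, the problem is NP-hard, and so has no compact closed form unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
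\end{enumerate}
\end{theorem}
\begin{proof}
The matrices $\W_{\alpha}$ are blocks of the powers of one matrix of polynomial order. It has the block $\LL_{f}$ in each position $(\alpha+e_{f},\alpha)$, where $e_{f}$ is a unit tuple. Thus the candidates have compact formulas. By the second part of Lemma~\ref{L-cand}, it suffices to produce, for each tuple of candidates $\theta_{f}$, a point that solves the system $f\leq\theta_{f}$ in the box whenever a solution exists. The best feasible one of these $n^{O(1)}$ points is then selected by pairwise comparisons.

By Corollary~\ref{C-one}, the system consists of one inequality $\LL\x\leq\x$ and of upper bounds on entries of terms. The bounds and the box expand into \emph{upper clauses}, which are disjunctions of at most $\omega_{+}$ conditions $x_{i}\leq c$, and \emph{lower clauses}, with at most $\omega_{-}$ conditions $x_{j}\geq c$; the box gives clauses with one condition. A clause may also contain conditions on the data alone, which are decided by comparisons. If terms without literals are evaluated first, a finite width gives $n^{O(1)}$ clauses.

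If $\omega_{-}\leq1$, the lower clauses reduce to $\x\geq\g'$. By Lemma~\ref{L-star}, the point $\LL^{\ast}\g'$ lies below every solution, so it satisfies the upper clauses if any solution exists. The case $\omega_{+}\leq1$ follows by exchanging $\x$ and $\bar{\x}$.

Let $\omega_{+}=\omega_{-}=2$. We may assume that $\LL\x\leq\x$ has a regular solution. By Lemma~\ref{L-star}, a set of conditions that includes the box is consistent with $\LL\x\leq\x$ if and only if $(\LL^{\ast})_{ij}+c\leq c'$ for every pair $x_{j}\geq c$, $x_{i}\leq c'$ in the set. The choice of conditions to enforce is thus an instance of 2-satisfiability.

We solve it through its implication graph \cite{APT}. For a Boolean variable or negated variable $a$, let $S(a)$ be the indicator vector of the vertices reachable from $a$. These vectors form a Kleene star. If the instance is satisfiable, then $S(a)\ne S(\neg a)$. Declare $a$ true if $S(a)<S(\neg a)$ in the lexicographic order. If $a$ is true and $a\to b$ is an implication, then
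$$
S(b)\leq S(a)<S(\neg a)\leq S(\neg b),
$$
so $b$ is true. We obtain a satisfying assignment by a compact formula of bounded depth. The required point is $\LL^{\ast}\g'$, where $\g'$ collects the enforced lower bounds.

To prove the second statement, we may assume that $\omega_{-}\geq3$ and $\omega_{+}\geq2$. By Corollary~\ref{C-one}, these widths occur in two different forms, whose other sides have no literals.

Satisfiability is NP-complete for clauses of length at most three when every variable occurs at most three times \cite{Tovey}. Take a free coordinate $x_{i}\in[0,1]$ for each occurrence. The instance is satisfiable if and only if one can have $x_{i}\geq1$ for some occurrence in every clause, and $x_{i}\leq0$ for some member of every pair of opposite occurrences. The clauses are disjoint sets of coordinates, and the pairs form disjoint stars. We represent the clauses in the first form and the pairs in the second, using the rules of Section~\ref{S-data}.

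A term of width at least $k$ has either a dual product above a literal, or $k$ literal leaves whose paths to the root meet pairwise at operations $\wedge$. To represent a set of $k$ coordinates in the first case, we take a path from the root to the dual product, and let one row of this product select $k$ copies of the path down to the literal. In the second case, we take the paths to the $k$ leaves. In a cell where a path ends, we use the index of its coordinate. In every other visited cell, we use a new index, one for each copy.

Only the centre of a star can be required twice in one cell. In the second case, we always place it at the same leaf, chosen so that the other path does not visit its cell; such a leaf exists by (G2). In both cases, this cell then only has to pass on the coordinate, and no conflict arises.

We give all selected columns weight $0$, and make the sides without literals equal to $1$ and $0$, respectively, at the used indices. The two forms become the maxima of $0$ and of the numbers $\min_{i}(1-x_{i})$ for the clauses, and $\min(x_{i},x_{j})$ for the pairs. By \eqref{E-zero}, we have $\mu=0$ exactly when the instance is satisfiable. The order $n$ is polynomial, and all data can be taken to be bounded integers.
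\end{proof}

\subsection{Two-sided constraints}

Consider the max-linear programming problem \cite{BA,GKS} in the form
\begin{equation}
\begin{aligned}
&\text{minimize}&&\q^{-}\x,
\\
&\text{subject to}&&\A\x\leq\B\x,\qquad\g\leq\x\leq\h.
\end{aligned}
\label{P-two}
\end{equation}
It has a nonlinear loop, and hence no closed form. Here a stronger bound follows from Lemma~\ref{L-break} and the recursion that Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ} used to construct a long tropical central path.

\begin{theorem}
For $n\geq6$, every formula of depth $d$ and size $s$ for the minimum in \eqref{P-two} satisfies $(3s^{3})^{d}>2^{\lfloor n/3\rfloor-1}$. Thus, bounded depth requires exponential size, and polynomial size requires depth $\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
Put $m=\lfloor n/3\rfloor$. We minimize $u_{0}$ subject to $|u_{0}|\leq2^{m}$, $v_{0}=0$, $v_{m}\geq t$ and
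$$
u_{j}\leq\min(u_{j-1},v_{j-1})+2^{m-j},
\qquad
v_{j}\leq\max(u_{j-1},v_{j-1}),
\qquad
j=1,\ldots,m.
$$
These are $3m$ two-sided inequalities in $2m+2$ unknowns. With wide bounds on the other unknowns, repeated rows, and very small entries for absent terms, they form an instance of \eqref{P-two} for $|t|\leq2^{m+1}$. Only one entry of $\g$ depends on $t$.

For a given $u_{0}$, the largest possible value $\psi(u_{0})$ of $v_{m}$ is attained when all inequalities of the recursion are equalities. Then $u_{j}+v_{j}-u_{0}$ does not depend on $u_{0}$, and the difference $D_{j}=u_{j}-v_{j}$ satisfies $D_{j}=2^{m-j}-|D_{j-1}|$. As $u_{0}$ runs over $[-2^{m},2^{m}]$, the difference $D_{m}$ sweeps the interval $[-1,1]$ exactly $2^{m}$ times, starting upwards. Hence $\psi$ has the slopes $0$ and $1$ alternately on $2^{m}$ intervals.

The minimum $\mu(t)=\min\{u_{0}:\psi(u_{0})\geq t\}$ jumps at each of the $2^{m-1}$ levels where $\psi$ is flat. It remains to apply Lemma~\ref{L-break}.
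\end{proof}

\subsection{Application to project scheduling}

In the scheduling model of \cite{K}, the vector $\x$ holds the initiation times of $n$ activities, and $\A\x\oplus\p$ holds their adjusted completion times. The flow time of activity $i$ is counted from the earlier of $x_{i}$ and a given time $q_{i}$. The maximum flow time is then
$$
(\x\wedge\q)^{-}(\A\x\oplus\p).
$$

The only link of this form is linear. By Theorem~\ref{T-compact}, its minimum over a box has a compact closed form. This remains true under start-start constraints $\B\x\leq\x$ and milestone constraints $\bm{C}\circ\x\leq\bm{d}$, which require some activity in each group to start by a due date. If we also require some activity in each of several groups to start after a given date, a closed form still exists, but the problem becomes NP-hard.

Two small changes in the model rule out every closed form. The first is to count the flow time from the later of $x_{i}$ and $q_{i}$, which gives the objective $(\x\oplus\q)^{-}(\A\x\oplus\p)$. The second is to let an activity start after any one of its predecessors, which gives the constraint $\B\circ\x\leq\x$. Each change creates a nonlinear loop.

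Alternative predecessors are admissible between successive stages of a project. If $\x$ and $\y$ describe two stages, then the minimum of $\x^{-}\A\x\oplus\y^{-}\bm{C}\y$ over a box subject to $\B\circ\x\leq\y$ has a closed form. Maximum time lags $\bm{D}\y\leq\x$ complete a nonlinear cycle, and the closed form ceases to exist.

\subsection{Numerical example}

To show how the oscillation arises, we minimize $(\x\oplus\q)^{-}\A\x$ for $n=4$ activities. Let $|t|\leq6$, and take
$$
\A=
\begin{pmatrix}
1&\mathbb{0}&\mathbb{0}&10\\
\mathbb{0}&1&\mathbb{0}&10\\
\mathbb{0}&\mathbb{0}&1&10\\
\mathbb{0}&\mathbb{0}&\mathbb{0}&1
\end{pmatrix},
\quad
\q=\begin{pmatrix}3\\-3\\-9\\0\end{pmatrix},
\quad
\g=\begin{pmatrix}-20\\-20\\-20\\-t\end{pmatrix},
\quad
\h=\begin{pmatrix}-6-2t\\-2t\\6-2t\\-t\end{pmatrix},
$$
where $\mathbb{0}$ may be replaced by any sufficiently small number.

The diagonal entries contribute at most $1$ to the objective, and the other contributions are least at $\x=\h$. We obtain
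$$
\mu(t)=10-t+\max\bigl(\min(2t+6,-3),\ \min(2t,3),\ \min(2t-6,9)\bigr).
$$

As $t$ goes from $-6$ to $6$ in steps of $1.5$, the minimum takes the values
$$
10,\quad11.5,\quad10,\quad8.5,\quad10,\quad11.5,\quad10,\quad8.5,\quad10.
$$
This function is $10+54R_{1}(t/54,0)$, where $R_{1}$ is the first step of the recursion in Lemma~\ref{L-net} with $m=1$.

\end{document}
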